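# A $\sqrt\beta$ Limit on the Smoothness of the Invariant Distribution of Random Fibonacci Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the random Fibonacci recurrence $x_{n+1}=x_n\pm\beta x_{n-1}$ with independent fair signs, perturbation theory at large $\beta$ predicts an infinitely smooth invariant distribution of the Riccati variable. We prove that for every $\beta>1/4$ the true distribution has no density of class $C^{\sqrt\beta-1/2}$. The power of $\beta$ is optimal: for any $\varepsilon>0$ there is a density with $\beta^{1/2-\varepsilon}$ derivatives when $\beta$ is a sufficiently large prime. We also exclude a $C^\infty$ invariant density when the sign is replaced by any non-constant i.i.d. factor with finitely many nonzero values. The same holds, at all but countably many energies, for the one-dimensional Anderson model with a non-constant, finitely valued i.i.d. potential.

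PACS numbers: 02.50.-r, 05.40.-a, 72.15.Rn

## I. INTRODUCTION

The ratio of consecutive Fibonacci numbers converges to the golden mean. If a coin decides at each step whether to add or subtract, the ratio keeps fluctuating and only its distribution converges. This invariant distribution determines the Lyapunov exponent, and it is a basic object in the theory of random matrix products and disordered chains [1,2]. Since it is generated by discrete randomness, it is not obvious how smooth it can be.

Consider the recurrence
$$x_{n+1}=x_n\pm\beta x_{n-1}\tag{1}$$
with independent, equally likely signs, and put $\delta=\beta^{-1/2}$. We attach a random sign to the rescaled Riccati variable $\delta\,x_{n+1}/x_n$. Its invariant measure $\nu$ is then the even probability measure preserved by the random map $r\to 1/r\pm\delta$. We write $P(r)$ for the density of $\nu$ when there is one.

Viswanath [3] found $\nu$ for $\beta=1$, and his construction was extended to $\delta=2\cos(\pi/k)$ in Ref. [4]. Embree and Trefethen [5] studied general $\beta$ numerically. Sire and Krapivsky [6] showed that $\nu$ lives on a Cantor set for $\beta<1/4$ and has a plateau at every rational point for $\beta=1$. For large $\beta$ they developed an expansion
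$$P(r)\sim\sum_{j\ge0}\beta^{-j}P_j(r),\qquad P_0(r)\propto(1+r^4)^{-1/2},\tag{2}$$
with real analytic terms. They asked how this smooth picture can be reconciled with the singular one at $\beta=1$, as no threshold seems to lie between them. They also suggested that the fractal appearance of $\nu$ is due to the discreteness of the disorder.

Later work showed that discrete disorder allows a good deal of regularity. Absolutely continuous invariant measures were obtained in Refs. [7,8], and a sharp criterion, under an exponential separation hypothesis, has been announced in Ref. [9]. Bourgain [10] and Benoist and Quint [11] constructed examples with any prescribed finite number of derivatives. Bourgain [12] did the same for the Anderson–Bernoulli model at certain small algebraic couplings. The measure $\nu$ belongs to that model, at the band center and with coupling $\delta$.

Much less is known in the opposite direction. A long run of equal signs concentrates mass on a short interval, as in Halperin's argument [13]. This excludes a bounded density for $\beta<2$, but such arguments say nothing once the density is bounded. The closest general result we know is Kosenko's [14], which excludes Fourier coefficients decaying faster than every exponential. That leaves room even for a real analytic $P$.

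For $s>0$ let $k=\lceil s\rceil-1$. We say that a function is of class $C^s$ if its $k$th derivative is locally Hölder continuous with exponent $s-k$. Our main result holds without any arithmetic assumption on $\beta$.

**Theorem 1.** *Let $\beta>1/4$ and $s=\sqrt\beta-1/2$. The measure $\nu$ has no density of class $C^s$ on any open neighborhood of the interval*
$$W=\left[\sqrt{1+\delta^2}-\delta,\ \sqrt{1+\delta^2}+\delta\right].$$

The exponent $1/2$ in $\sqrt\beta$ cannot be lowered.

**Theorem 2.** *Fix $\varepsilon>0$. Then $\nu$ has a density of class $C^s$ with $s=\beta^{1/2-\varepsilon}$ for all sufficiently large primes $\beta$, and for all positive integers $\beta$ outside a set of natural density zero.*

Finally, the loss of smoothness does not depend on the disorder being binary or symmetric.

**Theorem 3.** *For each of the following recurrences, no invariant probability measure of $R_n=x_{n+1}/x_n$ has a density in $C^\infty(\mathbb R)$.*

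*(a) $x_{n+1}=x_n+\beta z_nx_{n-1}$, where $\beta>0$ and the $z_n$ are i.i.d., non-constant, and take finitely many values, all nonzero.*

*(b) $x_{n+1}=(E-v_n)x_n-x_{n-1}$, where the $v_n$ are i.i.d., non-constant, and take finitely many values, and $E$ is transcendental over the field generated by these values.*

All coefficients here are real. In Sec. II we prove Theorem 1 by showing that enough derivatives would force the density to be an entire function. In Sec. III we obtain Theorem 2 by adapting Bourgain's method [12]. Section IV treats general discrete disorder, and Sec. V lists what remains open.

## II. BINARY DISORDER

### A. Generalities

The maps $r\to\pm\delta-1/r$ come from matrices in $SL_2(\mathbb R)$. Two steps produce the four maps $U^{\pm1/2}L^{\pm1/2}$ with equal probabilities, where
$$U^a=\begin{pmatrix}1&2a\delta\\0&1\end{pmatrix},\qquad L^a=\begin{pmatrix}1&0\\2a\delta&1\end{pmatrix}.\tag{3}$$
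The groups generated by the one-step and the two-step maps both contain $U$ and $L$. They are therefore noncompact and preserve no finite set of directions. By Furstenberg's theorem [1,2], each of the two walks has exactly one invariant probability measure, and this measure has no atoms. Uniqueness forces it to be even, so it is $\nu$.

Let $N(x)$ be the odd function which for $x>0$ equals the probability that $0<1/r<x$. By invariance, the mass of $[0,r]$ is $\frac12[N(r-\delta)+N(r+\delta)]$. The same mass equals $\frac12-N(1/r)$. Hence
$$N(r-\delta)+N(r+\delta)+2N(1/r)=1,\qquad r>0.\tag{4}$$

In the rest of this section $s=\sqrt\beta-1/2>0$. We assume that $\nu$ has a $C^s$ density near $W$ and derive a contradiction.

### B. Reversing the invariance equation

We first spread the smoothness over the whole line. The endpoints of $W$ are reciprocal and differ by $2\delta$. Thus $N$ is of class $C^{s+1}$ on some interval $(1/b,b)$ with $b-1/b>2\delta$. Equation (4) can be written as either of
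$$N(y)=1-N(y\mp2\delta)-2N\!\left(\frac1{y\mp\delta}\right).\tag{5}$$
Use the upper signs for $y$ near $b$ and the lower signs for $y$ near $1/b$. In both cases the arguments on the right lie in $(1/b,b)$. So $b$ can always be increased, and $N$ is $C^{s+1}$ on $(0,\infty)$. The lower signs extend this to $y>-\delta$, and oddness extends it to $\mathbb R$.

The function $p=N'$ is thus an even $C^s$ probability density, and
$$p(r-\delta)+p(r+\delta)=2r^{-2}p(1/r),\qquad r\ne0.\tag{6}$$
Letting $r\to0$ shows that $p(x)=O(x^{-2})$ at infinity.

One normally uses Eq. (6) to determine its right-hand side. We solve instead for $p(r-\delta)$ and repeatedly eliminate the translated term. Since $p$ vanishes at infinity, we obtain, for $x\ge0$,
$$p(x)=2\sum_{j\ge0}(-1)^{j+1}h_j'(x)\,p(h_j(x)),\tag{7}$$
where
$$h_j(x)=\frac1{x+a_j},\qquad a_j=(2j+1)\delta.$$
The right-hand side is a transfer operator of the kind Mayer introduced for continued fractions [15]. Lewis and Zagier [16] used similar operators to improve the regularity of solutions of three-term equations. We follow the known principle that sufficiently smooth eigenfunctions of such operators are analytic (cf. Ref. [17]). We give a direct proof, since we need the number of derivatives.

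Put $q=s+\frac12=1/\delta$. The midpoint rule underestimates the integral of a strictly convex function, so for $x>0$
$$2\sum_j|h_j'(x)|^{1+s}h_j(x)^{-q}=2\sum_j(x+a_j)^{-q-1}<\frac1\delta\int_x^\infty\frac{dy}{y^{q+1}}=x^{-q}.\tag{8}$$
The ratio of the left side to the right side is continuous and tends to zero as $x\to0$. It is therefore at most some $\kappa<1$ on $0<x\le\max(1,q)$.

For a word $J=(j_1,\dots,j_n)$ with $n\geq1$, let $h_J=h_{j_n}\circ\dots\circ h_{j_1}$. Since $0<h_J(1)\le q$, iterating (8) with the chain rule gives
$$\sum_{|J|=n}2^n|h_J'(1)|^{1+s}\le q^q\kappa^n.\tag{9}$$
This is the only place where the value of $s$ matters.

### C. Holomorphic continuation

Every $h_J$ maps the closed right half-plane into the half-disc $\Delta=\{|w|\le q,\ \operatorname{Re}w\ge0\}$. It is a Möbius map of determinant $\pm1$ whose denominator $cz+d$ has $c,d>0$. We have $|cz+d|\ge(c+d)\min(1,\operatorname{Re}z)$. Hence, on each compact subset of $\operatorname{Re}z>0$,
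$$|h_J'(z)|+|h_J(z)-h_J(1)|\le C\,|h_J'(1)|,\tag{10}$$
with $C$ independent of $J$.

For $y\in[0,q]$ let $T_y$ be the Taylor polynomial of $p$ at $y$, of degree $k=\lceil s\rceil-1$. Then
$$|p(w)-T_y(w)|\le C|w-y|^s,\qquad w,y\in[0,q].\tag{11}$$
Define also
$$V_y(w)=2\sum_j(-1)^{j+1}h_j'(w)\,T_{h_j(y)}(h_j(w)).$$
Both $V_y$ and $T_y$ are holomorphic on the $\delta/2$-neighborhood of $\Delta$, and they are bounded there uniformly in $y$. By (7) and (11), both differ from $p(w)$ by $O(|w-y|^s)$ for $w\in[0,q]$. Their difference therefore vanishes at $y$ to order at least $\lceil s\rceil$. The Schwarz lemma yields
$$|V_y(w)-T_y(w)|\le C|w-y|^s,\qquad w\in\Delta,\quad y\in[0,q].\tag{12}$$

Iterating Eq. (7) gives
$$p(x)=\sum_{|J|=n}2^n\sigma_J\,h_J'(x)\,p(h_J(x)),\qquad \sigma_J=\prod_i(-1)^{j_i+1}.$$
In each term we replace $p$ by its Taylor polynomial at $h_J(1)$:
$$p_n(z)=\sum_{|J|=n}2^n\sigma_J\,h_J'(z)\,T_{h_J(1)}(h_J(z)).\tag{13}$$
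Because $\sum_{|J|=n}|h_J'(1)|\le(\sum_ja_j^{-2})^n$, the estimate (10) shows that $p_n$ is holomorphic for $\operatorname{Re}z>0$. By (9)–(11), $p_n(x)\to p(x)$ for every $x>0$.

The function $p_{n+1}$ is obtained from (13) by replacing $T$ with $V$. Thus (9), (10) and (12) give
$$|p_{n+1}(z)-p_n(z)|\le C\kappa^n$$
on each compact subset of the right half-plane. Consequently $p$ extends holomorphically to that half-plane.

The relation
$$p(z)=2(z+\delta)^{-2}\,p\!\left(\frac1{z+\delta}\right)-p(z+2\delta)$$
now continues $p$ to $\operatorname{Re}z>-\delta$, in agreement with its real values. Since $p$ is even, it is entire. Equation (6) then holds for all complex $r\ne0$, and it shows that $p(z)\to0$ as $|z|\to\infty$. By Liouville's theorem $p\equiv0$, which is impossible for a probability density. This proves Theorem 1.

## III. THE CASE OF INTEGER $\beta$

This section follows Ref. [12], where the elements $U^jL^j$ are used in the same way. There $\delta$ is required to have an algebraic conjugate of modulus at least one, which fails for large integer $\beta$. We use a non-archimedean absolute value instead, and we keep track of the number of derivatives.

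### A. A free subgroup

Regard the projective line as a circle with its angular coordinate. Let
$$\rho_gf=\big((g^{-1})'\big)^{1/2}\,f\circ g^{-1}$$
be the unitary action of $SL_2(\mathbb R)$ on $L^2$ of this circle. We use the theorem of Bourgain and Yehudayoff [18], in the form given in Proposition 1 of Ref. [12]:

*For $0<c<1$ there is $M_0$ with the following property. Let $\mathcal G\subset SL_2(\mathbb R)$ consist of $M>M_0$ free generators of a free group. Suppose that $\|g-I\|<M^{-c}$ for $g\in\mathcal G$, and that for every $\ell$ each word $g\ne I$ of length at most $\ell$ satisfies $\|g-I\|>M^{-\ell/c}$. Then*
$$\Big\|\frac1{2M}\sum_{g\in\mathcal G}(\rho_g+\rho_{g^{-1}})f\Big\|\le\frac12\|f\|\tag{14}$$
*for all $f$ orthogonal to a certain finite-dimensional subspace.*

Fix $0<\eta<1/8$. Let $\beta$ be an integer, large in terms of $\eta$, with a prime factor $\mathfrak p>2\beta^\eta$. We take
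$$M=\lfloor\beta^\eta\rfloor,\qquad c=\eta/2,\qquad\mathcal G=\{U^jL^j:1\le j\le M\}.$$
For $g\in\mathcal G$ we have $\|g-I\|=O(M\delta)<M^{-c}$.

Consider a nonempty reduced word of length $\ell$ in $\mathcal G$. Adjacent letters can merge only through $L^iL^{-j}$ or $U^{-i}U^j$ with $i\ne j$, and no power takes part in two mergers. The word is therefore a nonempty alternating product of at most $2\ell$ powers $U^a$, $L^a$ with $0<|a|\le M$.

Extend the $\mathfrak p$-adic absolute value to $\mathbb Q(\delta)$. For these exponents $|2a\delta|_{\mathfrak p}>1$. So $U^a$ sends $|x|_{\mathfrak p}\le1$ into $|x|_{\mathfrak p}>1$, while $L^a$ sends $|x|_{\mathfrak p}\ge1$ into $|x|_{\mathfrak p}<1$. The word thus moves the point $x=1$, which proves freeness.

The entries of the word are integer polynomials in $\delta$ of degree at most $2\ell$. They are even on the diagonal and odd off it. As $\delta^{-2}$ is an integer, a nonzero entry of $g-I$ has modulus at least $\beta^{-\ell}>M^{-\ell/c}$. Hence (14) applies.

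### B. Counting the derivatives

Define
$$A=\tfrac12(\rho_{U^{1/2}}+\rho_{U^{-1/2}}),\qquad B=\tfrac12(\rho_{L^{1/2}}+\rho_{L^{-1/2}}).$$
Let $f_n$ be unit vectors tending weakly to zero. Put $u_n=Bf_n$ and
$$d_n=\|\rho_Uu_n-u_n\|,\qquad e_n=\|\rho_Lu_n-u_n\|.$$
Each $g\in\mathcal G$, and its inverse, moves $u_n$ by at most $M(d_n+e_n)$. Since $u_n$ tends weakly to zero, (14) implies
$$\tfrac12\|u_n\|\le M(d_n+e_n)+o(1).$$
The contraction $B$ commutes with $\rho_L$, so $e_n\le\|\rho_Lf_n-f_n\|$. Two applications of the parallelogram law give
$$\|ABf_n\|^2=1-\tfrac14\|\rho_Lf_n-f_n\|^2-\tfrac14d_n^2\le1-\frac{\|u_n\|^2}{32M^2}+o(1).$$
Also $\|ABf_n\|\le\|u_n\|$. The essential norm, that is, the norm modulo compact operators, therefore obeys
$$\|AB\|_{\rm ess}\le\Big(1+\frac1{32M^2}\Big)^{-1/2}\le1-\frac1{100M^2}.\tag{15}$$

Two steps of the random map act on densities on the circle by
$$\mathcal Pf=\tfrac14\sum_\tau\tau'\,f\circ\tau,$$
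where $\tau$ runs over the inverses of $U^{\pm1/2}L^{\pm1/2}$. These matrices have norm at most $e^\delta$, so $|\ln\tau'|\le2\delta$. For $k\ge1$,
$$(\mathcal Pf)^{(k)}=\tfrac14\sum_\tau(\tau')^{k+1/2}\,\rho_{\tau^{-1}}f^{(k)}+\text{terms with fewer derivatives of }f.$$
Give the Sobolev space $H^k$ the norm $(\|f\|^2+\|f^{(k)}\|^2)^{1/2}$. The terms with fewer derivatives are compact from $H^k$ to $L^2$. By (15), the essential norm of $\mathcal P$ on $H^k$ is at most
$$1-\frac1{100M^2}+\left(e^{(2k+1)\delta}-1\right).$$
This is less than one for $k=\lfloor\beta^{1/2-3\eta}\rfloor$ and large $\beta$.

It follows that $I-\mathcal P$ is a Fredholm operator of index zero on $H^k$. It is not onto, because every function in its range has mean zero. So there is a real $f\ne0$ in $H^k$ with $\mathcal Pf=f$. We have $\mathcal P|f|\ge|f|$ with equal integrals, so the positive and negative parts of $f$ are both invariant. By the uniqueness noted in Sec. II A, $f$ is a multiple of the density of $\nu$. That density therefore has $k-1$ continuous derivatives.

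Taking $\eta<\min(\varepsilon/3,1/8)$ proves Theorem 2 for primes. For any such $\eta$, all but boundedly many exceptional integers $\beta\le X$ have no prime factor above $2X^\eta$. By Dickman's theorem [19], their upper density is at most $\varrho(1/\eta)$, where the Dickman function $\varrho$ tends to zero at infinity. Letting $\eta\to0$ completes the proof.

## IV. GENERAL DISCRETE DISORDER

### A. Generalities

Real matrices of determinant $\pm1$ act on vectors $w=(w_1,w_2)$ and on their directions $x=w_1/w_2$. We write $gf$ for the push-forward of a density $f$ by $g$. The symbol $A_t$ denotes one of two flows: the dilations $x\to e^tx$, with matrices $\operatorname{diag}(e^{t/2},e^{-t/2})$, or the translations $x\to x+t$, with matrices acting by $w\to(w_1+tw_2,w_2)$.

Suppose that Theorem 3 fails. In part (a), let $f$ be the smooth density of $R-1$, which is invariant under $x\to\beta z/(1+x)$. In part (b), let $f$ be the density of $R$. We put $u=Sf$, where $S$ depends on the case.

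1. *Part (a), with at least one positive value of $z$.* Take $S(x)=1/(1+x)$ and let $A_t$ be the dilations. Split $f=f_++f_-$ into the contributions of positive and negative $z$, and put $F=f_+$.
2. *Part (a), with all values of $z$ negative.* Take $S(x)=-1/(1+x)$, let $A_t$ be the dilations, and put $F=f$.
3. *Part (b).* Take $S(x)=-1/x$, let $A_t$ be the translations, and put $F=f$.

In each case
$$F=\sum_{j=1}^m\pi_jA_{t_j}u,\qquad \pi_j>0,\quad t_1<\dots<t_m,\tag{16}$$
with $m\ge2$ in cases 2 and 3. The map $S$ sends a finite point to infinity, so $u$ is smooth at infinity as a density on the circle. Affine maps fix infinity, so the same is true of $f$. Thus $f$ and $u$ are smooth on the whole circle. We first show that $f$ must be real analytic, and then that it cannot be.

### B. Smooth densities

Assume that $f$ is not real analytic on the circle. With derivatives taken in the angle $\theta$, the nondecreasing sequence
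$$\lambda_j=\max\Big\{1,\ \max_{1\le i\le j}\|f^{(i)}/i!\|_\infty^{1/i}\Big\}$$
then tends to infinity. We measure roughness on the Denjoy–Carleman scale defined by this sequence. For a smooth function $h$, let $\phi_h(\theta)$ be the infimum of those $a>0$ for which
$$|h^{(j)}|\le C\,j!\,(a\lambda_j)^j\quad\text{for all }j\ge0\tag{17}$$
holds on some neighborhood of $\theta$ with some constant $C$.

The function $\phi_h$ is upper semicontinuous, and $\phi_f\le1$. Moreover $\phi_f\not\equiv0$. Otherwise compactness would give (17) for $f$ on the whole circle with $a=1/2$, whereas $\|f^{(j)}\|_\infty=j!\,\lambda_j^j$ for infinitely many $j$.

We next determine how $\phi$ changes under a Möbius map $g$. Suppose that (17) holds near $g(\theta_0)$, and let $b>|g'(\theta_0)|$. For $\theta$ near $\theta_0$ and a large constant $B$, the Taylor series of $g(\theta+t)-g(\theta)$ is majorized by $bt/(1-Bt)$. That of $|g'(\theta+t)|$ is majorized by $B/(1-Bt)$. For $j\ge1$, the $j$th Taylor coefficient of $h\circ g$ is then at most
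$$C\sum_{i=1}^j\binom{j-1}{i-1}(ab\lambda_j)^iB^{j-i}\le C(ab\lambda_j+B)^j,$$
and that of $|g'|\,h\circ g$ is at most $CB(ab\lambda_j+2B)^j$. Since $\lambda_j\to\infty$, we get
$$\phi_{g^{-1}h}(\theta_0)\le|g'(\theta_0)|\,\phi_h(g(\theta_0)).$$
Applying this also to $g^{-1}$ gives equality.

Let $\Lambda_h$ consist of the origin and of all vectors $w\neq0$ with $|w|^2\le\phi_h(\theta_w)$, where $\theta_w$ is the angle of $w$. Because $|g'(\theta_w)|=|w|^2/|gw|^2$, these sets obey
$$\Lambda_{gh}=g\Lambda_h,\qquad\Lambda_{c_1h_1+c_2h_2}\subset\Lambda_{h_1}\cup\Lambda_{h_2}.\tag{18}$$
All sets $\Lambda$ used below are compact and symmetric about the origin, and $\Lambda_f\ne\{0\}$.

As in Titchmarsh's convolution theorem, the extreme terms of Eq. (16) cannot cancel. Let $w\in\Lambda_u$. Solving (16) for its last term and using (18), we see that either $A_{t_m}w\in\Lambda_F$, or $A_{t_m-t_j}w\in\Lambda_u$ for some $j<m$. In the second event we repeat the step. If $|A_tw|\to\infty$ as $t\to+\infty$, the process must stop, because $\Lambda_u$ is bounded. The first term is treated in the same way. Therefore
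$$\begin{aligned}A_{t_m+\tau}\,w&\in\Lambda_F&&\text{if }|A_tw|\to\infty\text{ as }t\to+\infty,\\ A_{t_1-\tau'}\,w&\in\Lambda_F&&\text{if }|A_tw|\to\infty\text{ as }t\to-\infty,\end{aligned}\tag{19}$$
for some $\tau,\tau'\ge0$ which are integer combinations of the differences $t_i-t_j$.

*Case 1.* Let $Q(w)=w_1w_2$. Multiplication of $x$ by a positive number preserves $Q$, and multiplication by a negative number reverses its sign. Also
$$Sw=(w_2,w_1+w_2),\qquad Q(Sw)=Q(w)+w_2^2.\tag{20}$$
Let $Q_*$ be the maximum of $|Q|$ on $\Lambda_f\cup\Lambda_u$, and suppose that $Q_*>0$. By (20) and maximality, $Q\ne Q_*$ on $\Lambda_f$ and $Q\ne-Q_*$ on $\Lambda_u$. The second fact gives $Q\ne Q_*$ on $\Lambda_{f_-}$. Since $F=f-f_-$, it follows that $Q\ne Q_*$ on $\Lambda_F$, and by (19) also on $\Lambda_u$. Hence $|Q|<Q_*$ on $\Lambda_u$, and by (18) on $\Lambda_f$. This contradicts the definition of $Q_*$.

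So $Q_*=0$, and (20) forces $w_2=0$ on $\Lambda_f$. Then $w_1=0$ on $\Lambda_u=S\Lambda_f$, and by (18) also on $\Lambda_f$. Thus $\Lambda_f=\{0\}$, a contradiction.

*Cases 2 and 3.* It suffices to find a compact, convex, symmetric set $K\ne\{0\}$ with
$$A_{t_j}SK\subset K,\qquad j=1,2.\tag{21}$$
Indeed, if $K$ has positive area, both inclusions are equalities. Then $A_{t_2-t_1}K=K$, which is impossible for a bounded set with interior. If $K$ is a segment, its direction is fixed by $A_{t_2-t_1}$, hence by the whole flow, hence by $S$. But the flow can fix only $0$ or $\infty$, and $S$ moves both.

In case 2, let $K$ be the convex hull of $\Lambda_f$, and let $0\neq w\in\Lambda_u$. If $w_1w_2\ne0$, the orbit of $w$ is a branch of a hyperbola. Its arc between the two points (19) lies in the triangle that they form with the origin. If $w$ lies on a coordinate axis, one line of (19) applies, and every $A_{t_j}w$ lies between the resulting point and the origin. In both situations $A_{t_j}w\in K$, which gives (21).

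In case 3, an orbit with $w_2\ne0$ is a straight line, and $A_{t_j}w$ lies between the two points (19). The same $K$ therefore works unless $\Lambda_u$ contains a nonzero vector of direction $\infty$. Suppose it does. Then $\Lambda_f$ contains a nonzero vector of direction $0$, which by (18) equals $A_{t_j}w$ for some $j$ and some $w\in\Lambda_u$. By (19), $\Lambda_f$ contains nonzero vectors with the two different directions $t_m-t_j+\tau$ and $t_1-t_j-\tau'$. At least one of these is a nonzero element of the field $\mathbb K$ generated by the values of the potential.

Since $E$ is transcendental over $\mathbb K$, each element of $\mathbb K(E)$ is a rational function of $E$ in a unique way. Let $\mathcal O$ be the set of nonzero elements whose numerator has degree at least that of the denominator. If $x\in\mathcal O$ and $c\in\mathbb K$, then $-1/x$ is finite and $E+c-1/x\in\mathcal O$. Let $\Lambda'$ be the set of nonzero vectors of $\Lambda_f$ with direction in $\mathcal O$. We have just seen that it is nonempty. For $w\in S\Lambda'$, both points (19) belong to $\Lambda'$. The closed convex hull of $\Lambda'$ therefore satisfies (21).

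In all three cases, then, $f$ is real analytic on the circle.

### C. Analytic densities

As functions of $x$, the densities $f$ and $u$ are now holomorphic near $\mathbb R\cup\{\infty\}$ and vanish at infinity. They cannot continue to the whole upper half-plane $\mathbb H$, since reflection and Liouville's theorem would make them zero.

We need a way to pass from $F$ to $u$. Solve (16) for its first term and iterate $n$ times. This expresses $u(z)$ as a finite linear combination of values $F(A_{t_1-\tau}z)$ with $\tau\ge0$ and, if $m\geq2$, of values $u(A_{-\tau}z)$ with $\tau\ge n(t_2-t_1)$. As $n$ grows, the latter arguments tend locally uniformly to $0$ for dilations and to $\infty$ for translations. Near that point $u$ is holomorphic and (16) holds, so the expression is independent of large $n$. We conclude:

*If $F$ continues to a domain $\Omega$ invariant under the backward flow, in agreement with its germ at the limit point of that flow, then $u$ continues to $A_{-t_1}\Omega$. For the forward flow, $u$ likewise continues to $A_{-t_m}\Omega$.*

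*Case 1.* Let $\omega\in(0,\pi]$ be the largest angle such that the four functions $f(\pm x)$, $u(\pm x)$ continue from $x>0$ to the sector $|\arg x|<\omega$. The value $\omega=\pi$ is excluded by the Liouville argument above. The relation $u=Sf$ gives
$$f(x)=\frac1{(1+x)^2}\,u\!\left(\frac1{1+x}\right),\qquad u(-x)=\frac1{x^2}\,f\!\left(-1-\frac1x\right).$$
For $x$ on the boundary rays, $1+x$ and $1+1/x$ lie inside the sector. So $f(x)$ and $u(-x)$ continue across both rays. They are also holomorphic near $0$ and $\infty$, and by compactness they continue to a wider sector.

The function $f_-(x)$ is a combination of dilates of $u(-x)$, so $F(x)=f(x)-f_-(x)$ continues to the wider sector too. By the rule above, so does $u(x)$. Finally so does $f(-x)$, which is a combination of dilates of $u(\pm x)$. This contradicts the maximality of $\omega$.

*Cases 2 and 3.* Call a closed hyperbolic disc $D\subset\mathbb H$, possibly a point, admissible for $f$ if $f$ continues from a neighborhood of the boundary to $\mathbb H\setminus D$. Large discs are admissible. The complement of the union of two discs is connected, so the continuations given by two admissible discs agree. Thus $f$ continues outside their intersection, which must be nonempty.

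A sequence of admissible discs with radii tending to the infimum therefore has bounded centers. A subsequence converges to an admissible disc $D$ of least radius. This disc is unique, since the intersection of two different discs of equal radius is empty or lies in a smaller disc. As $S$ is an isometry of $\mathbb H$, the density $u$ also has a unique smallest admissible disc, of the same radius.

Let $\Omega_-$ and $\Omega_+$ be the sets of points of $\mathbb H$ whose backward and forward half-orbits, respectively, miss $D$. The orbits are straight and $D$ is a Euclidean disc, so $\Omega_-\cup\Omega_+=\mathbb H\setminus D$. For $t_1\le t\le t_m$, the rule above continues $u$ to both
$$A_{-t}\Omega_-\subset A_{-t_1}\Omega_-\qquad\text{and}\qquad A_{-t}\Omega_+\subset A_{-t_m}\Omega_+.$$
The overlap of these two domains is the union of the orbits that miss $D$. It has two components. Each contains an open set of orbits lying entirely in a small neighborhood of $\mathbb R\cup\{\infty\}$, where both continuations equal $u$. The continuations therefore agree on the overlap.

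It follows that $A_{-t}D$ is admissible for $u$ for every $t\in[t_1,t_m]$. This contradicts the uniqueness of the smallest disc and completes the proof of Theorem 3.

## V. DISCUSSION

The two pictures of Ref. [6] are compatible, and there is no transition to an infinitely smooth phase. At every $\beta$ the invariant distribution has limited regularity. Along the primes, however, the number of derivatives grows as $\beta^{1/2+o(1)}$, so any fixed number of derivatives eventually exists. In particular, no resummation of the series (2) that yields a smooth function can be exact. At $\beta=10$, where three orders of the series match the numerical histogram of Ref. [6], the true distribution does not have a $C^3$ density.

Theorem 1 also limits Fourier decay. Li [20] proved that the Fourier coefficients of such invariant measures on the circle decay like some power of the frequency. For $\beta>1/4$ those of $\nu$ are not $O(|n|^{-\alpha})$ for any $\alpha>\sqrt\beta+1/2$, since such decay would give a density of class $C^{\sqrt\beta-1/2}$.

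Several questions remain. We have located a singularity in the window $W$, of length $2/\sqrt\beta$, but we have not shown that every interval contains one. We do not know whether Theorem 2 holds for all large real $\beta$, or with $c\sqrt\beta$ in place of $\beta^{1/2-\varepsilon}$. The transcendence condition in Theorem 3(b) may be unnecessary. Finally, our results concern the dependence on $r$ at fixed $\beta$. They do not decide whether the Lyapunov exponent is a smooth function of large $\beta$.
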